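# A polynomial-time theorem of the alternative for quadratic forms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $C_1,\dots,C_r$ be rational symmetric $n\times n$ matrices of norm at most one, and let $0<\varepsilon\le 1/2$. We give a randomized algorithm that finds either a vector $x\ne0$ with $x^TC_ix\le\varepsilon\|x\|^2$ for all $i$, or a convex combination of the $C_i$ with at most $O(r\log^4(n+\log(1/\varepsilon)))$ nonpositive eigenvalues. The output is always correct, and the expected running time is polynomial in the input length and $\log(1/\varepsilon)$. The number $r$ is part of the input, and no regularity or conditioning is assumed. Up to the logarithmic factor and the tolerance, this is an algorithmic form of a conjecture of Chen and Yuan. Linear dependence on $r$ is unavoidable.

**Key words.** quadratic forms – convex combination – inertia – polynomial-time algorithm

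## 1. Introduction

When two or three homogeneous quadratic inequalities have no common solution, the inertia of one convex combination reflects this.

**Theorem 1** (Yuan [17], Chen and Yuan [9]). *Let $r\in\{2,3\}$, and let $C_1,\dots,C_r$ be symmetric matrices with*

$$\max_{1\le i\le r}x^TC_ix\ge0\qquad\text{for all }x\in\mathbb R^n. \tag{1}$$

*Then some convex combination of them has at most $r-2$ negative eigenvalues.*

The theorem arose from optimality conditions for trust region subproblems with two constraints. Chen and Yuan conjectured that it holds for every $r$. A bound of this order follows from the topological theory of Agrachev and Lerario [1, Corollary 3]: for $k=r-1$ and any $\varepsilon\ge0$, at least one of the following exists:

$$\text{a vector }x\ne0\text{ with }x^TC_ix\le\varepsilon\|x\|^2\text{ for }i=1,\dots,r; \tag{2}$$

$$\text{a convex combination of the }C_i\text{ with at most }k\text{ nonpositive eigenvalues.} \tag{3}$$

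An optimization method needs to compute the point or the multipliers. We ask whether this can be done in polynomial time, as it can for the alternative theorems of linear programming. Polynomial dependence on $\log(1/\varepsilon)$ is essential here. A change of variables preserves inertia, but it can make every margin exponentially small.

The known methods do not give such a bound. The algorithms of Barvinok [4], Grigoriev and Pasechnik [12] and Bienstock [7] are polynomial only for fixed $r$. Boumal, Voroninski and Bandeira [8, Theorem 3.4] bound the number of negative eigenvalues of the Lagrangian Hessian at second-order critical points. They assume a constraint qualification, and their iteration bounds are polynomial in $1/\varepsilon$. Semidefinite programming reaches high accuracy, but in general only guarantees matrix solutions of rank about $\sqrt{2r}$ [5], [15]. Barvinok and Rudelson [6] give a spectral condition under which a semidefinite solution implies a true solution, and they leave open how to find one. Montanari and Subag [14] solve random real systems.

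We show that (2) or (3) can always be found in expected polynomial time with

$$k=O\big(r\log^4(n+\log(1/\varepsilon))\big).$$

This is Theorem 2. Thus a lower bound on inertia, nearly linear in $r$, is by itself enough to make a nonconvex quadratic system solvable to high accuracy in polynomial time. We do not reach the conjectured value $r-2$, and the degree of the polynomial is large. Theorems 3–5 give consequences for minimax problems, quadratic equations and low-rank solutions.

The algorithm works with matrices $xx^T+X$. It enlarges $X$ without increasing the constraint values. Whenever one direction of $X$ has too much influence on these values, it moves a little of that direction into $x$, with a random sign. The main difficulty is that such a move need not reduce the influence at once. We overcome this with a potential that records how much could be gained by all further shrinking of $X$.

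Several ingredients are borrowed. We measure influence by the matrix used in [6]. It is the gradient of a function closely related to the volumetric barrier [2], [16], whose geodesic convexity is familiar from operator scaling [11]. Small random steps governed by a semidefinite matrix are used in discrepancy theory [3], and exchanging covariance for a random mean is the idea of stochastic localization [10].

We write $\langle A,B\rangle=\operatorname{tr}(A^TB)$. The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$, and $\preceq$ is the semidefinite order. We put $C(t)=\sum_{i=1}^rt_iC_i$ and let $\Delta$ be the unit simplex of $\mathbb R^r$. Constants in $O(\cdot)$ are absolute.

## 2. Results and their proofs

Assume $\|C_i\|\le1$ for $i=1,\dots,r$. Put $C_0=I$ and $m=r+1$. A *state* is a pair $(x,X)$ with $x\in\mathbb R^n$ and $X\succ0$. For $0\le i,j\le r$ define

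$$\rho_i=x^TC_ix+\langle C_i,X\rangle,\qquad S(X)_{ij}=\delta_{ij}+\operatorname{tr}(C_iXC_jX),\qquad \varphi(X)=\tfrac12\ln\det S(X). \tag{4}$$

Then $S(X)\succeq I$ and $\varphi\ge0$. Choose square matrices $T,U$ with $X=TT^T$ and $US(X)U^T=I$. Note that $\|U\|\le1$. Put

$$A_a=\sum_iU_{ai}T^TC_iT,\qquad A(z)=\sum_az_aA_a,\qquad Y=\sum_aA_a^2,\qquad y=\|Y\|. \tag{5}$$

Let $J$ be the $m\times n$ matrix whose $a$-th row is $\sum_iU_{ai}x^TC_iT$, and put

$$G=JJ^T,\qquad g=\|G\|. \tag{6}$$

Another choice of $T,U$ only conjugates $Y$ and $G$ by orthogonal matrices. The Gram matrix of the $A_a$ is $I-UU^T\preceq I$, so

$$\|A(z)\|_F\le\|z\|,\qquad \operatorname{tr}Y\le m. \tag{7}$$

The first lemma describes how these quantities change with $X$.

**Lemma 1.** *Let $X'=T(I+E)T^T\succ0$ with $E$ symmetric. Define $\Gamma_1(E)_{ab}=\operatorname{tr}(A_aEA_b)$ and $\Gamma_2(E)_{ab}=\operatorname{tr}(A_aEA_bE)$. Then*

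$$\Sigma:=US(X')U^T=I+2\Gamma_1(E)+\Gamma_2(E), \tag{8}$$

$$\|\Gamma_1(E)\|_F\le\sqrt y\,\|E\|_F,\qquad \|\Gamma_2(E)\|_1\le y\|E\|_F^2, \tag{9}$$

$$\varphi(X')\le\varphi(X)+\langle Y,E\rangle+\tfrac12y\|E\|_F^2. \tag{10}$$

*The gradient of $\varphi(X')$ at $E=0$ is $Y$. If $\|E\|\le\eta\le1/20$, then $y(X')\le(1+5\eta)y(X)$.*

*Proof.* Expanding (4) gives (8). We have $\Gamma_1(E)_{ab}=\langle A_a,EA_b\rangle$ and $\Gamma_2(E)_{ab}=\langle EA_a,A_bE\rangle$, while

$$\sum_b\|EA_b\|_F^2=\langle Y,E^2\rangle\le y\|E\|_F^2.$$

The first bound in (9) follows because the Gram matrix of the $A_a$ is at most $I$. The second follows from $\|PQ\|_1\le\|P\|_F\|Q\|_F$. Since $\operatorname{tr}\Gamma_1(E)=\langle Y,E\rangle$, the gradient is $Y$, and $\ln\det\Sigma\le\operatorname{tr}(\Sigma-I)$ gives (10).

For the last claim,

$$z^T\Sigma z=\|U^Tz\|^2+\operatorname{tr}\big(A(z)(I+E)A(z)(I+E)\big)\ge(1-\eta)^2\|z\|^2.$$

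At $X'$ use the factors $T(I+E)^{1/2}$ and $\Sigma^{-1/2}U$. The new matrix $Y$ is

$$(I+E)^{1/2}\Big(\sum_{a,b}(\Sigma^{-1})_{ab}A_a(I+E)A_b\Big)(I+E)^{1/2}.$$

Its norm is at most $(1+\eta)^2(1-\eta)^{-2}y\le(1+5\eta)y$. □

We will keep $y$ small by means of the following functions. For $\lambda>0$ let

$$f_\lambda(X)=\frac{\varphi(X)}\lambda-\ln\det X,\qquad \psi_\lambda(X)=\inf_{0\prec X'\preceq X}f_\lambda(X'),\qquad D_\lambda=f_\lambda-\psi_\lambda. \tag{11}$$

The infimum is at least $-\ln\det X$, so $0\le D_\lambda<\infty$. The algorithm never evaluates $D_\lambda$.

**Lemma 2.**

1. *If $y\le\lambda$, then $D_\lambda(X)=0$.*
2. *If $y\ge2\lambda$, then $D_\lambda(X)\ge1/8$.*
3. *If $X_+,X_-\succ0$ and $\frac12(X_++X_-)\preceq X$, then $\frac12(\psi_\lambda(X_+)+\psi_\lambda(X_-))\ge\psi_\lambda(X)$.*

*Proof.* We first show that $f_\lambda$ is convex along every curve $X(s)=Te^{sE}T^T$ with $T$ invertible and $E$ symmetric. We may take $E=\operatorname{diag}(d_1,\dots,d_n)$. Let $b_{jl}\in\mathbb R^m$ have entries $(T^TC_iT)_{jl}$. Then

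$$S(X(s))=I+\sum_{j,l}e^{s(d_j+d_l)}b_{jl}b_{jl}^T.$$

By the Cauchy–Binet formula, its determinant is a nonnegative combination of exponentials in $s$. Hence $\varphi(X(s))$ is convex. Also $\ln\det X(s)$ is affine, which proves the claim.

Every $0\prec X'\preceq X$ has the form $Te^ET^T$ with $X=TT^T$ and $E\preceq0$. If $y\le\lambda$, convexity gives

$$f_\lambda(X')-f_\lambda(X)\ge\langle Y/\lambda-I,E\rangle\ge0.$$

This proves part 1.

For part 2, apply (10) with $E=-vv^T/3$, where $v$ is a top unit eigenvector of $Y$. We obtain $D_\lambda(X)\ge5y/(18\lambda)-\ln(3/2)>1/8$.

For part 3, take any $0\prec X'_\pm\preceq X_\pm$. Write $X'_-=TT^T$ and $X'_+=Te^ET^T$, and put $X'=Te^{E/2}T^T$. Then $X'\preceq\frac12(X'_++X'_-)\preceq X$. Therefore

$$\psi_\lambda(X)\le f_\lambda(X')\le\tfrac12\big(f_\lambda(X'_+)+f_\lambda(X'_-)\big).$$

Take the infimum over $X'_\pm$. □

We now fix the parameters. Let $\ell=\lceil\log_2(n+\log_2(1/\varepsilon))\rceil$, and let $p$ be the least power of two with $p\ge c_0\ell$. Put

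$$\zeta=\frac1{32p},\quad \gamma=\frac{\zeta}{8c_1p},\quad K=\gamma^{-2},\quad h=2^{-c_2p},\quad M=\frac{2^p}{h^2},\quad R=\frac{4M}\varepsilon, \tag{12}$$

$$k=\kappa(n,r,\varepsilon):=(2K+1)(r+1)=O(r\ell^4). \tag{13}$$

Here $c_1,c_2,c_0$ are absolute positive integers, chosen in this order. Lemma 4 determines $c_1$. We take $c_2$ so large that each of the finitely many quantities written below as $2^{O(p)}h$ is less than $\zeta/100$. Finally $c_0$ is large; in particular $p\ge\max\{128,2\ell\}$ and $K\le2^p$.

If $n\le k$, every convex combination satisfies (3). So assume $n>k$. Then $m\le n\le2^p$.

Call a state *safe* if $y\le18/K$ and $g\le2\gamma$. Call it *calm* if $y\le2/K$ and $g\le\gamma$.

The basic move is the *transfer along a unit vector $v$*. Draw $s=\pm h$ with equal probabilities, and put

$$x'=x+sTv,\qquad X'=T(I+sN-s^2vv^T)T^T,\qquad N=-2A(Jv). \tag{14}$$

By (7), $\|N\|_F\le2\sqrt g$. In a safe state we therefore have $\|sN-s^2vv^T\|\le h$, so $X'\succ0$. For a function $F$ of the state, $\delta F$ denotes its change in one move.

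**Lemma 3.** *For a transfer from a safe state, $\|\delta\rho\|\le h$. For $\lambda\ge1/K$,*

$$\mathbb E\,\delta D_\lambda\le\mathbb E\,\delta f_\lambda\le h^2\Big(1+2g-\frac{v^TYv-2gy}{\lambda}\Big)+2^{O(p)}h^3. \tag{15}$$

*Proof.* The terms of order $s^2$ cancel in $\delta\rho$, and

$$U\delta\rho=2sJv-2s(I-UU^T)Jv.$$

Thus $\delta\rho=2sU^TJv$, which has norm at most $2h\sqrt g\le h$.

The two possible values of $X'$ have average at most $X$. Part 3 of Lemma 2 gives the first inequality in (15). Terms odd in $s$ have mean zero, so Taylor's formula and (10) give

$$\mathbb E\,\delta(-\ln\det X)\le h^2(1+2g)+O(h^3),\qquad \mathbb E\,\delta\varphi\le h^2(-v^TYv+2gy)+O(h^3).$$

These yield the second inequality. □

The term $N$ cancels almost all of the effect of moving $x$ on the constraint values. Its cost in (15) is proportional to $g$, so $g$ must also stay small. We control it by

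$$P(x,X)=p\operatorname{tr}(G/\gamma)^p. \tag{16}$$

**Lemma 4.** *There is an absolute integer $c_1\ge1$ such that a transfer from a safe state satisfies, with $u=g/\gamma$,*

$$\mathbb E\,\delta P\le h^2p^2\Big(c_1p\gamma\,u^{p-2}-v^T(J^TJ/\gamma)^pv\Big)+2^{O(p)}h^3. \tag{17}$$

*Proof.* Let $L$ be the matrix with rows $(A_av)^T$, and put $E=sN-s^2vv^T$. Up to orthogonal conjugation, the new value of $G$ is

$$G(s)=\Sigma^{-1/2}H\Sigma^{-1/2},\qquad H=(J+sL)(I+E)(J+sL)^T,$$

where $\Sigma$ is given by (8). The coefficients of $s$ and $s^2$ in $H$ and $\Sigma$ are

$$H_1=LJ^T+JL^T+JNJ^T,\qquad H_2=LL^T+LNJ^T+JNL^T-Jvv^TJ^T,$$

$$\Sigma_1=2\Gamma_1(N),\qquad \Sigma_2=\Gamma_2(N)-2LL^T.$$

In a safe state, $\|J\|$ and $\|N\|_F$ are $O(\gamma^{1/2})$, and $\|L\|_F\le\sqrt y=O(\gamma)$. With (9), this gives

$$\|H_1\|_F+\|\Sigma_1\|_F=O(\gamma^{3/2}),\qquad \|H_2+Jvv^TJ^T\|_1+\|\Sigma_2\|_1=O(\gamma^2).$$

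Now substitute $\Sigma^{-1/2}=I-\frac s2\Sigma_1+s^2(\frac38\Sigma_1^2-\frac12\Sigma_2)+\cdots$. We obtain $G(s)=G+sG_1+s^2G_2+\cdots$ with

$$\|G_1\|_F=O(\gamma^{3/2}),\qquad \|G_2+Jvv^TJ^T\|_1=O(\gamma^2). \tag{18}$$

These estimates hold uniformly for $0<\gamma\le1$, so their constants do not depend on $c_1$.

The coefficient of $s^2$ in $\operatorname{tr}G(s)^p$ is

$$p\operatorname{tr}(G^{p-1}G_2)+\frac p2\sum_{j=0}^{p-2}\operatorname{tr}(G^jG_1G^{p-2-j}G_1).$$

By (18) and $g\le2\gamma$, it is at most $-p\,v^T(J^TJ)^pv+O(p^2\gamma^3g^{p-2})$. Multiplying by $p\gamma^{-p}$ gives the main term of (17).

The linear term has mean zero. For $|s|\le h$ we have $\|G(s)\|\le3\gamma$, and the first three derivatives of $G(s)$ have norm $O(1)$. Hence the third derivative of $P$ is $2^{O(p)}$, which bounds the remainder. □

To enlarge $X$, we use the negative gradient of $f_{1/K}+P$ with respect to $E$ in $X'=T(I+E)T^T$, keeping $x$ fixed. The first-order change of $G$ is $JEJ^T-\Gamma_1(E)G-G\Gamma_1(E)$. So this negative gradient is

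$$Z=I-KY-p^2(J^TJ/\gamma)^p+2p^2\sum_{a,b}\big((G/\gamma)^p\big)_{ab}A_aA_b. \tag{19}$$

Project $Z$ orthogonally onto the cone generated by $T^TC_1T,\dots,T^TC_rT$. The optimality conditions for this projection read

$$Z=T^TC(\nu)T+F,\qquad \nu\ge0,\qquad \langle Z,F\rangle=\|F\|_F^2,\qquad \langle T^TC_iT,F\rangle\le0\quad(1\le i\le r). \tag{20}$$

**Algorithm.** A run starts in phase one with $x=0$ and $X=2^{-p}I$. Using $T=X^{1/2}$ and $U=S(X)^{-1/2}$, it repeats the following steps.

1. If the state is unsafe, or the run has made $M$ moves, start a new run.
2. In phase one, pass to phase two if $\operatorname{tr}X\ge R$. In phase two, return $x$ if $\operatorname{tr}X\le1$.
3. Carry out the one case below that applies.
   - *Repair, if the state is not calm.* Transfer along a top unit eigenvector of $Y$ with probability $1-\zeta$, and along a top unit eigenvector of $J^TJ$ with probability $\zeta$.
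   - *Expansion, if it is calm in phase one.* Compute (20). If $\|F\|_F\le1/4$, return $t=\nu/\sum_i\nu_i$. Otherwise replace $X$ by $T(I+hF/\|F\|_F)T^T$.
   - *Contraction, if it is calm in phase two.* Transfer along a coordinate vector $e_j$ for which $X_{jj}$ is largest.

**Lemma 5.** *Any returned $x$ satisfies (2). Any returned $t$ lies in $\Delta$, and $C(t)$ satisfies (3).*

*Proof.* Initially $\rho_i\le1$. An expansion does not increase $\rho_1,\dots,\rho_r$, by (20). A transfer changes every $\rho_i$ by less than one. At the start of phase two $\rho_0\ge R$, and only transfers follow. Since finally $\operatorname{tr}X\le1$, a returned $x$ satisfies

$$x^TC_ix\le M+2\le2M\quad(1\le i\le r),\qquad \|x\|^2\ge R-M-1\ge2M/\varepsilon.$$

This is (2).

Suppose instead that $\|F\|_F\le1/4$. Let $V$ be the intersection of $\ker J$ with the span of the eigenvectors of $Y$ whose eigenvalues are at most $1/(2K)$. By (7), $V$ has codimension at most $m+2Km=k<n$. The last term of (19) is positive semidefinite. Thus, for $v\in V$,

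$$v^TT^TC(\nu)Tv=v^T(Z-F)v\ge\Big(\frac12-\frac14\Big)\|v\|^2. \tag{21}$$

Hence $C(\nu)$ is positive definite on $TV$. It follows that $\nu\ne0$ and that $C(\nu)$ has at most $k$ nonpositive eigenvalues. □

It remains to show that a run is likely to return an answer. Define the thresholds

$$\lambda_j=\frac3K\Big(1+\frac1p\Big)^j,\qquad j=0,\dots,p.$$

Let $\Theta=2R$ in phase one and $\Theta=\operatorname{tr}X$ in phase two, and put

$$W=f_{1/K}+P+\sum_{j=0}^p2^jD_{\lambda_j}+pn\ln(2\Theta). \tag{22}$$

Every move satisfies $(1-h)X\preceq X'\preceq(1+h)X$. So $\operatorname{tr}X\le\Theta$ and $2\Theta\ge1$ throughout a run, including its last state. In particular, changing phase does not increase $W$. Since $\ln\det X\le n\ln(2\Theta)$, we also have

$$W\ge P+\sum_{j=0}^p2^jD_{\lambda_j}\ge0.$$

In an unsafe state, either $g>2\gamma$ or $y>18/K>2\lambda_p$. By (16) and Lemma 2,

$$W\ge2^p/8\qquad\text{in every unsafe state}. \tag{23}$$

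The next lemma is the main step.

**Lemma 6.** *Every move from a safe state satisfies $\mathbb E\,\delta W\le-h^2/2$.*

*Proof.* By Lemma 1, a move multiplies $y$ by at most $1+5h$. Call $j$ *active* if $\lambda_j<(1+5h)y$. If $j$ is inactive, Lemma 2 shows that $D_{\lambda_j}=0$ both before and after the move. In a calm state no index is active. We treat the three kinds of move in turn.

*Case 1. Expansion.* The first-order change of $f_{1/K}+P$ is

$$-h\langle Z,F\rangle/\|F\|_F=-h\|F\|_F\le-h/4.$$

The remainder is $2^{O(p)}h^2$, by the same derivative bounds as in Lemma 4. The other terms of $W$ do not change.

*Case 2. Contraction.* Here $\mathbb E\operatorname{tr}X'=\operatorname{tr}X-h^2X_{jj}\le(1-h^2/n)\operatorname{tr}X$. By Jensen's inequality, the last term of (22) has expected change at most $-ph^2$. By (15), $\mathbb E\,\delta f_{1/K}\le2h^2$. Since $c_1p\gamma=\zeta/8$ and $u\le1$, (17) gives $\mathbb E\,\delta P\le(p/256+1)h^2$. The sum is less than $-h^2/2$.

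*Case 3. Repair.* The last term of (22) does not increase in expectation, again by Jensen's inequality. We have $\mathbb E\,v^TYv\ge(1-\zeta)y$ and $2g\le\zeta$. So (15) gives

$$\mathbb E\,\delta D_\lambda\le\mathbb E\,\delta f_\lambda\le h^2\Big(1+\zeta-(1-2\zeta)\frac y\lambda\Big)+2^{O(p)}h^3. \tag{24}$$

Suppose that some index is active, and let $i$ be the largest one. Then $y/\lambda_i\ge1-5h$. For $j<i$ we have $y/\lambda_j\ge(1+32\zeta)(1-5h)$. Hence

$$\mathbb E\,\delta D_{\lambda_i}\le4\zeta h^2,\qquad \mathbb E\,\delta D_{\lambda_j}\le-8\zeta h^2\quad(j<i).$$

If $i\ge1$, the weighted decrease at $i-1$ pays for the possible increase at $i$. In all cases, therefore,

$$\mathbb E\,\delta\sum_{j=0}^p2^jD_{\lambda_j}\le4\zeta h^2. \tag{25}$$

Next, $\mathbb E\,v^T(J^TJ/\gamma)^pv\ge\zeta u^p$. So (17) gives

$$\mathbb E\,\delta P\le\frac p{32}\,h^2u^{p-2}\Big(\frac18-u^2\Big)+2^{O(p)}h^3. \tag{26}$$

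As $p\ge128$, this is always at most $h^2/10$, and it is at most $-3h^2$ when $u\ge1$.

The state is not calm, so $y>2/K$ or $u>1$. If $y>2/K$, then (24) gives $\mathbb E\,\delta f_{1/K}\le(-1+6\zeta)h^2$, and

$$\mathbb E\,\delta W\le(-1+10\zeta+1/10)h^2.$$

If $u>1$, then (24) gives $\mathbb E\,\delta f_{1/K}\le(1+2\zeta)h^2$, and

$$\mathbb E\,\delta W\le(-2+6\zeta)h^2.$$

Both bounds are less than $-h^2/2$. □

We can now prove the main theorem.

**Theorem 2.** *Let $C_1,\dots,C_r$ be rational symmetric $n\times n$ matrices with $\|C_i\|\le1$, and let $\varepsilon\in(0,1/2]$ be rational. Put*

$$k=\kappa(n,r,\varepsilon)=O\big(r\log^4(n+\log(1/\varepsilon))\big).$$

*There is a randomized algorithm that returns one of the following:*

1. *a rational $x\ne0$ with $x^TC_ix\le\varepsilon\|x\|^2$ for $i=1,\dots,r$;*
2. *a rational $t\in\Delta$ such that $C(t)$ has at most $k$ nonpositive eigenvalues.*

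*The output is always correct. The expected number of bit operations is polynomial in the input length and $\log(1/\varepsilon)$.*

*Proof.* First work in exact arithmetic. In the initial state $g=0$, and

$$y\le\operatorname{tr}(S-I)\le n^22^{-2p}\le1/K.$$

Thus this state is calm, and $K\varphi\le1$. The initial value of $W$ satisfies

$$W_0\le1+np+pn\ln(4R)=O(p^24^\ell).$$

For large $c_0$ we therefore have $W_0\le2^p/64$.

Let $\tau\le M$ be the number of moves in a run, and let $W_\tau$ be the final value of $W$. Summing Lemma 6 gives

$$\mathbb E W_\tau+\tfrac12h^2\,\mathbb E\tau\le W_0. \tag{27}$$

By (23) and Markov's inequality, the run ends in an unsafe state with probability at most $1/8$. It makes $M$ moves with probability at most $2W_0/(h^2M)\le1/32$. So each run returns an answer with probability at least $3/4$. The answer is correct by Lemma 5, and

$$M=2^{O(p)}=(n+\log(1/\varepsilon))^{O(1)}.$$

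Now consider finite precision. Throughout a run, $\|X\|$, $\|X^{-1}\|$ and $\|x\|$ are at most $2^{O(M)}$. Store the state with $b$ binary digits after the point, where $b$ is a sufficiently large multiple of $M$. Standard polynomial-time linear algebra computes $T,U,J,Y,Z$ with error $2^{-b+O(M)}$. Three points need to be checked.

First, rounding a new state changes $\rho$ and $W$ by at most $h^3$. Only the terms $\psi_\lambda$ require comment. If $(1-\eta)X\preceq X'\preceq(1+\eta)X$ with $\eta\le1/2$, scaling the competitors in (11) shows that

$$|\psi_\lambda(X')-\psi_\lambda(X)|=O(\eta(n+m/\lambda)).$$

Second, it suffices to compute $y$ and $g$ within $h$, and to use vectors in a repair whose Rayleigh quotients are within $h$ of the maximum. This adds only $2^{O(p)}h^3$ to the estimates in Lemma 6. Inequality (23) still holds for every state rejected as unsafe.

Third, once $T$ and $Z$ are rounded, (20) is a convex quadratic program with rational data. Such programs can be solved exactly in polynomial time [13]. We use the same rounded, invertible $T$ in every $T^TC_iT$. The congruence in (21) is then exact, and its margin absorbs the error in $Z$.

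Thus Lemmas 5 and 6 remain valid, and each move takes polynomially many bit operations. □

*Remark 1.* The bound must grow at least linearly with $r$. On $\mathbb R^2$ consider the three forms

$$\tfrac12(u^2-v^2),\qquad uv,\qquad -\tfrac12(u^2-v^2)-uv.$$

Their maximum is at least $(u^2+v^2)/6$. Place one copy of them on each of $q$ orthogonal planes, so that $r=3q$. Then (2) is impossible for $\varepsilon<1/(2r)$. Every convex combination has trace zero on each plane, so it has at least $r/3$ nonpositive eigenvalues.

*Remark 2.* The first alternative cannot be replaced by strict negativity. For $z_0,\dots,z_r\in\mathbb R^d$ consider

$$4\|z_j\|^2-z_0^Tz_{j+1}<0,\qquad j=0,\dots,r-1.$$

A convex combination has matrix $H\otimes I_d$. If $j$ is the largest index with positive weight, then $H_{j+1,j+1}=0$ and $H_{0,j+1}\ne0$. So every combination has at least $d$ negative eigenvalues. Solutions exist, but the numbers $a_j=4\|z_j\|/\|z_0\|$ satisfy $a_0=4$ and $a_{j+1}>a_j^2$. Every rational solution therefore has length exponential in $r$.

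Bisection turns Theorem 2 into a primal–dual statement. Let $\mu_1(C)\le\dots\le\mu_n(C)$ denote the eigenvalues of $C$.

**Theorem 3.** *Under the assumptions of Theorem 2, suppose that $k=\kappa(n,r,\varepsilon/6)<n$. In expected polynomial time one can find $x\ne0$ and $t\in\Delta$ such that*

$$\max_{1\le i\le r}\frac{x^TC_ix}{\|x\|^2}\le\mu_{k+1}(C(t))+\varepsilon. \tag{28}$$

*Proof.* For $\theta\in[-2,1]$, apply Theorem 2 to the matrices $(C_i-\theta I)/3$ with tolerance $\varepsilon/6$. We obtain either $t$ with $\mu_{k+1}(C(t))>\theta$, or $x$ for which the left side of (28) is at most $\theta+\varepsilon/2$. Any $t$ works at $\theta=-2$, and any $x\ne0$ works at $\theta=1$. Bisect, keeping a $t$ for the lower endpoint and an $x$ for the upper one. Stop when the interval has length at most $\varepsilon/2$. □

The top $n-k$ eigenvectors of $C(t)$ span a subspace of codimension $k$. By (28), no vector in that subspace improves the minimax quotient of $x$ by more than $\varepsilon$.

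The next consequence concerns equations with arbitrary right-hand sides. Its margin $\eta$ may be exponentially small.

**Theorem 4.** *Let $C_i$ and $\varepsilon$ be as in Theorem 2. Let $\eta\in(0,1]$ and $b\in\mathbb R^r$ be rational, with $\|b\|\le1$, and put $k=\kappa(2n,2r+1,\varepsilon\eta/8)$. Suppose that, for every unit vector $\nu\in\mathbb R^r$, the matrix $C(\nu)$ has more than $k$ eigenvalues that are at most $-\eta$. Then one can find a rational $x$ with*

$$|x^TC_ix-b_i|\le\varepsilon,\qquad i=1,\dots,r, \tag{29}$$

*in expected time polynomial in the input length and $\log(1/(\varepsilon\eta))$.*

*Proof.* Apply Theorem 2 with tolerance $\beta=\varepsilon\eta/8$ to the following $2r+1$ forms in $(u,w)\in\mathbb R^{2n}$:

$$\eta\|u\|^2-\|w\|^2,\qquad \pm\big(u^TC_iu-b_i\|w\|^2\big). \tag{30}$$

A convex combination has matrix

$$\big(C(\nu)+t_0\eta I\big)\oplus\big(-(b^T\nu+t_0)I\big)$$

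for some $\nu\in\mathbb R^r$ and $t_0\ge0$. Suppose it has at most $k$ nonpositive eigenvalues. Since $n>k$, the second block is positive definite, so $t_0<-b^T\nu\le\|\nu\|$. But then the first block has more than $k$ negative eigenvalues, a contradiction.

The algorithm therefore returns $(u,w)\ne0$ at which all forms in (30) are at most $\beta(\|u\|^2+\|w\|^2)$. The first form gives $\|u\|^2\le2\|w\|^2/\eta$, so $w\ne0$. For $x=u/\|w\|$, the errors in (29) are at most $3\beta/\eta<\varepsilon/2$. Rounding $x$ completes the proof. □

Finally, the direct sum device of Chen and Yuan [9, Theorem 5] lets us trade the bound on inertia against rank.

**Theorem 5.** *Under the assumptions of Theorem 2, let $q$ be a positive integer. In expected time polynomial in $q$, the input length and $\log(1/\varepsilon)$, one can find one of the following:*

1. *a nonzero $X\succeq0$ of rank at most $q$ with $\langle C_i,X\rangle\le\varepsilon\operatorname{tr}X$ for all $i$;*
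2. *a vector $t\in\Delta$ such that $C(t)$ has at most $\kappa(qn,r,\varepsilon)/q$ nonpositive eigenvalues.*

*Proof.* Apply Theorem 2 to the direct sums of $q$ copies of each $C_i$. A returned vector $(x_1,\dots,x_q)$ gives $X=\sum_jx_jx_j^T$. In a returned combination, each eigenvalue of $C(t)$ is repeated $q$ times. □

For $r\ge3$, the conjectured count $r-2$ can thus be attained if solutions of rank $O(\ell^4)$ are allowed in the first alternative. For vector solutions, we do not know whether Theorem 2 holds with $k=O(r)$. We also do not know whether the algorithm can be made deterministic.
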